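# Recursive Reconstruction on Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random bit is broadcast from the root of an infinite, locally finite tree and is flipped with probability $\epsilon$ on each edge. We ask when it can be recovered from a distant level by an algorithm that works towards the root with limited memory. The tree need have no regularity, and the rules may vary from vertex to vertex. For sign-symmetric rules that keep one bit every $h$ levels, we give a necessary and sufficient condition, which also decides the critical case. For symmetric rules with alphabets of any prescribed sizes, and for unrestricted rules that keep one bit at every vertex, we determine the critical $\epsilon$. It is given by an analogue of the branching number in which flows carry random variables. As a consequence, one bit per vertex suffices on every tree with $(1-2\epsilon)^2\,\mathrm{br}(T)>2$. For symmetric rules the constant $2$ is best possible.

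## 1 Introduction and Main Results

Let $T$ be an infinite, locally finite tree with root $\rho$ and no leaves, and write $|v|$ for the level of a vertex $v$. The root receives a uniform label $\sigma_\rho\in\{\pm1\}$. Every other vertex copies the label of its parent, with an independent error of probability $\epsilon\in(0,1/2)$. Throughout, $\theta=1-2\epsilon$.

With unlimited memory, the problem of guessing $\sigma_\rho$ from a distant level is governed by flows. A *flow* is a nonnegative function $\mu$ whose value at each vertex is the sum of its values at the children. The *branching number* $\mathrm{br}(T)$ of Lyons [7] is the supremum of the $\lambda$ for which some nonzero flow satisfies $\mu(v)\le\lambda^{-|v|}$. Evans, Kenyon, Peres and Schulman [3] proved that reconstruction is possible if $\theta^2\mathrm{br}(T)>1$ and impossible if $\theta^2\mathrm{br}(T)<1$. Pemantle and Peres [9] found the exact criterion: some nonzero flow must have $\sum\mu(v)\theta^{-2|v|}$ uniformly bounded along rays.

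Much less is known when memory is limited. Mossel [8] considered periodic trees, built from copies of one finite block, and algorithms that reduce the leaves of each block to a single bit. He found the critical noise for sign-symmetric rules and showed that majority attains it. (The symmetry assumption is implicit in [8]; see [5].) He asked how the result extends to non-periodic trees and to larger alphabets. Jain, Koehler, Liu and Mossel [5] proved that on regular trees, with one rule per level, the loss in critical noise from using $L$ symbols lies between two negative powers of $L$. Roch and Wang [10] gave a sufficient condition for one particular algorithm, parsimony, on binary trees with general edge weights. Asymmetric gates are known to matter in the related theory of noisy formulas (Evans and Pippenger [4], Unger [13]).

We show that limited memory is also governed by flows, with a different conservation law.

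**Definitions 1.1:**

1. A *memory profile* $\mathbf L$ assigns a number $L_v\in\{2,3,\dots,\infty\}$ to each vertex. In a *recursive algorithm* of depth $n$, each vertex at level $n$ computes a message from its label. Each vertex above level $n$ computes a message from the messages of its children. The message of $v$ lies in an alphabet of at most $L_v$ symbols, with no restriction if $L_v=\infty$. The rules may depend on $T,\epsilon,n$ and $v$, and may use independent randomness.

2. A class of algorithms *solves the reconstruction problem* if, for some $\delta>0$ and every $n$, it contains an algorithm of depth $n$ from whose root message $\sigma_\rho$ can be guessed with probability at least $1/2+\delta$.

3. An algorithm is *symmetric* if each alphabet has an involution, and applying the involutions to all inputs of a rule applies the involution to the law of its output. On labels the involution is negation.

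4. A *one-bit algorithm with blocks of height $h$* has $L_v=2$ on $V_h=\{v: h\text{ divides }|v|\}$, and $L_v=\infty$ elsewhere. Thus the bit at $v\in V_h$ is computed from the bits on $N(v)$, the set of descendants of $v$ at distance $h$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and put
$$\|a\|=\mathbf E\Big|\sum_i a_i\xi_i\Big| .$$
A *Rademacher flow* is a function $a\ge0$ on $V_h$ such that $a_v=\|(a_u)_{u\in N(v)}\|$ for all $v\in V_h$.

**Theorem 1.2:** *Symmetric one-bit algorithms with blocks of height $h$ solve the reconstruction problem on $T$ if and only if there is a Rademacher flow with $a_\rho>0$ and*
$$\sup_{\text{rays }\gamma}\ \sum_{v\in\gamma\cap V_h}a_v^2\,\theta^{-2|v|}<\infty. \tag{1}$$
*In that case it suffices to take in each block the majority with weights $a_u$, followed by a suitable random flip.*

The internal shapes of the blocks play no role. For example, suppose that every vertex at level $(k-1)h$ has $d_k$ descendants at level $kh$, and let $c(d)=\mathbf E|\xi_1+\dots+\xi_d|$. Then the criterion becomes
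$$\sum_{n\ge1}\big(\theta^{hn}c(d_1)\cdots c(d_n)\big)^{-2}<\infty. \tag{2}$$
For $d_k\equiv d$ this is the condition $\theta^hc(d)>1$ of [8].

With larger alphabets or asymmetric rules, one number no longer describes a message, and the flow has to carry a distribution.

**Definitions 1.3:** A random variable is *centered* if it is bounded and has mean zero. We write $X\preceq Y$ if $\mathbf Eg(X)\le\mathbf Eg(Y)$ for all convex $g$. The sums below run over the children $u$ of $v$, and their terms are taken independent.

1. A *symmetric $\mathbf L$-flow* is a family of centered, symmetrically distributed variables $Y_v$, such that $Y_v$ takes at most $L_v$ values and $Y_v\preceq\sum_uY_u$.

2. A *one-bit flow* is a family of centered variables $Y_v$ with the following property. For every $v$ and every real $b$ there are variables $Z_u\preceq Y_u$, each taking at most two values, such that
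$$\mathbf E|Y_v-b|\le\mathbf E\Big|\sum_uZ_u-b\Big| . \tag{3}$$

3. $\beta_{\mathbf L}(T)$ is the supremum of the $\lambda>0$ for which some symmetric $\mathbf L$-flow has $Y_\rho\not\equiv0$ and $|Y_v|\le\lambda^{-|v|}$ for all $v$. The number $\beta_*(T)$ is defined in the same way from one-bit flows.

These definitions involve neither the noise nor Bayes' rule.

**Theorem 1.4:** *For every $T$ and every profile $\mathbf L$, symmetric algorithms solve the reconstruction problem if $\theta\beta_{\mathbf L}(T)>1$, and do not solve it if $\theta\beta_{\mathbf L}(T)<1$.*

**Theorem 1.5:** *For every $T$, algorithms with one bit at every vertex and unrestricted rules solve the reconstruction problem if $\theta\beta_*(T)>1$, and do not solve it if $\theta\beta_*(T)<1$.*

These criteria give bounds on the cost of limited memory that are uniform over all trees.

**Proposition 1.6:**

1. *If $\theta^2\mathrm{br}(T)>2^{1/h}$, then symmetric one-bit algorithms with blocks of height $h$ solve the problem. For every $B\ge2^{1/h}$ there is a tree with branching number $B$ on which they fail whenever $\theta^2B<2^{1/h}$.*
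2. *For every $\kappa>1$ there is a finite $L$ such that symmetric algorithms with $L$ symbols per vertex solve the problem on every tree with $\theta^2\mathrm{br}(T)>\kappa$.*
3. *If $\mathrm{br}(T)>1$, then unrestricted algorithms with one bit per vertex solve the problem for all sufficiently small $\epsilon$.*

Part 3 is false for symmetric algorithms. Since $c(2)=1$, they tolerate no noise on the binary tree.

Section 2 proves Theorem 1.2. Section 3 turns flows into algorithms, which gives the lower bounds on the critical noise in Theorems 1.4 and 1.5. Section 4 turns algorithms into flows and proves Proposition 1.6. Section 5 describes what remains open.

## 2 Weighted Majorities

The norm $\|a\|$ is nondecreasing in each $|a_i|$. By Szarek's form of Khintchine's inequality [12],
$$\tfrac12\sum a_i^2\le\|a\|^2\le\sum a_i^2. \tag{4}$$

Suppose that $a\ge0$ satisfies only $a_v\le\|(a_u)_{u\in N(v)}\|$. Working down from the root, we can multiply the values below each vertex by a factor in $[0,1]$ to obtain equality. This preserves $a_\rho$ and (1), so the inequality is enough when we construct flows.

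For $b\in[0,1)^d$, let $D(b)$ be the total variation distance between the product measures on $\{\pm1\}^d$ with mean vectors $b$ and $-b$. The critical case is decided by the following inequality.

**Lemma 2.1:** $\arcsin D(b)\le\|(\arcsin b_i)_i\|$.

**Proof:** We may assume that all $\varphi_i=\arcsin b_i$ are positive. Let $\mathbf E_s$ refer to independent signs $y_i$ with means $\sin(s\varphi_i)$, and write $\mathbf E=\mathbf E_0$. Put $F(s)=D((\sin s\varphi_i)_i)$.

Then $F(s)$ is the maximum of $\mathbf E_sf$ over odd functions $f$ with values in $\{-1,0,1\}$. So $F$ is Lipschitz on $[0,1]$, with $F(0)=0$ and $F<1$. It suffices to prove $F'\le\|\varphi\|\sqrt{1-F^2}$ at each point of differentiability $s\in(0,1)$.

Set
$$\ell_i=\operatorname{artanh}\sin(s\varphi_i),\qquad S=\sum_i\ell_iy_i,\qquad Z=\prod_i\cos(s\varphi_i).$$
The measure with parameter $s$ has density $Ze^S$ with respect to the uniform measure. Hence $f=\operatorname{sign}S$ is a maximizer, and
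$$1\pm F=Z\,\mathbf Ee^{\pm|S|}. \tag{5}$$

Let $R_i=S-\ell_iy_i$ and $\chi_i=\frac12(f|_{y_i=1}-f|_{y_i=-1})$. Then $\chi_i$ is a nonincreasing function of $|R_i|$ that vanishes for $|R_i|>\ell_i$. Differentiating $\mathbf E_sf$ with the maximizer $f$ held fixed gives
$$F'=\sum_i\varphi_i\cos(s\varphi_i)\,\mathbf E_s\chi_i=Z\sum_i\varphi_i\,\mathbf E[\chi_i\cosh R_i]. \tag{6}$$

Fix $i$, and let $m\le m'$ be the two numbers $|R_i|$ and $\ell_i$. Given $R_i$, the variable $|S|$ equals $m'+m$ or $m'-m$ with equal probabilities. By (5) and Cauchy–Schwarz,
$$\sqrt{1-F^2}=Z\sqrt{\mathbf E[e^{m'}\cosh m]\;\mathbf E[e^{-m'}\cosh m]}\ \ge\ Z\,\mathbf E\cosh m .$$
Since $\chi_i$ and $\cosh m$ are oppositely monotone in $|R_i|$,
$$\mathbf E[\chi_i\cosh R_i]=\mathbf E[\chi_i\cosh m]\le\mathbf E\chi_i\cdot\mathbf E\cosh m .$$
Substituting in (6), we get
$$\frac{F'}{\sqrt{1-F^2}}\le\sum_i\varphi_i\mathbf E\chi_i=\mathbf E\Big[f\sum_i\varphi_iy_i\Big]\le\|\varphi\|.\qquad\square$$

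We also use the domination lemma of [3], as in [8]. The *correlation* of an edge is $1-2\epsilon_e$, where $\epsilon_e$ is its error probability.

**Lemma 2.2 [3]:** *Consider a finite tree whose edges are binary symmetric channels with arbitrary correlations in $[0,1]$. Replace it by disjoint root-to-leaf paths with the same correlations. There is a random map, not depending on the root label, that transforms the law of the new leaves into the law of the original leaves for both values of the root label.*

**Proof of Theorem 1.2:** *Necessity.* Consider a symmetric algorithm of depth $nh$. If the involution at $u\in V_h$ is trivial, the message at $u$ is independent of $\sigma_u$, and we put $x_u=0$. Otherwise the message is $\sigma_u$ times an independent sign. Call the mean of that sign $x_u$, and name the symbols so that $x_u\ge0$.

Apply Lemma 2.2 to the block below $v$, with an extra edge of correlation $x_u$ at each leaf $u$. It gives $x_v\le D((\theta^hx_u)_{u\in N(v)})$.

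There is a constant $c>0$, depending only on $\theta^h$, such that
$$\arcsin(\theta^h\sin\varphi)\le\frac{\theta^h\varphi}{\sqrt{1+c\varphi^2}}\qquad(0\le\varphi\le\pi/2).$$
Indeed, the ratio of the left side to $\theta^h\varphi$ is less than $1$ for $\varphi>0$, by strict convexity of $\arcsin$. Near $0$ it equals $1-(1-\theta^{2h})\varphi^2/6+O(\varphi^4)$. Writing $\varphi_v=\arcsin x_v$, we obtain from Lemma 2.1
$$\varphi_v\le\theta^h\Big\|\Big(\frac{\varphi_u}{\sqrt{1+c\varphi_u^2}}\Big)_{u\in N(v)}\Big\|. \tag{7}$$
If the problem is solved, a subsequential limit as $n\to\infty$ satisfies (7) on all of $V_h$, with $\varphi_\rho>0$.

We pass from (7) to a flow in the manner of [9]. Put $k_\rho=1$ and $k_u=k_v/\sqrt{1+c\varphi_u^2}$ for $u\in N(v)$. Let $a_v=k_v\theta^{|v|}\varphi_v$. Then $a_v\le\|(a_u)_{u\in N(v)}\|$, and
$$a_u^2\theta^{-2|u|}=k_u^2\varphi_u^2=(k_v^2-k_u^2)/c .$$
The sum along a ray telescopes, so (1) holds.

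*Sufficiency.* A boundary vertex can simulate its own subtree, so it is enough to treat depths divisible by $h$. Put $b_v=a_v\theta^{-|v|}$. Let $U_v$ be the supremum of $\sum b_w^2$ over downward rays starting at $v$, where $w$ runs over the vertices of $V_h$ on the ray. Thus $U_u\le U_v-b_v^2$ for $u\in N(v)$.

Put $C=3\theta^{-3h}$, and scale $a$ so that $CU_\rho\le1/2$. We construct symmetric bits $y_v$ with
$$\mathbf E[\sigma_vy_v]=x_v:=b_v(1-CU_v).$$
At the boundary a random flip of the label achieves this.

For the inductive step let $f(y)=\operatorname{sign}\sum_{u\in N(v)}a_uy_u$. It is odd, its Fourier coefficients $\hat f(\{u\})$ are nonnegative, and $\sum_ua_u\hat f(\{u\})=a_v$. Expand
$$\mathbf E[\sigma_vf]=\sum_{|A|\text{ odd}}\hat f(A)\,\mathbf E\Big[\sigma_v\prod_{u\in A}y_u\Big].$$
The terms with $|A|=1$ contribute
$$\theta^h\sum_ux_u\hat f(\{u\})\ge b_v(1-CU_v+Cb_v^2).$$

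Each expectation in the expansion is at most $\prod_{u\in A}x_u$ in absolute value. By (4),
$$s:=\sum_ux_u^2\le2\theta^{-2h}b_v^2\le1 .$$
By Cauchy–Schwarz and Parseval, the terms with $|A|\ge3$ therefore have total absolute value at most
$$\Big(\sum_{j\ge3}s^j/j!\Big)^{1/2}\le s^{3/2}\le Cb_v^3 .$$

Hence $\mathbf E[\sigma_vf]\ge x_v$. Break ties by a fair coin, and flip the result with the probability that makes the correlation exactly $x_v$. At the root, $x_\rho\ge a_\rho/2$ for every depth. $\square$

To deduce (2), note that $1/(c(d_1)\cdots c(d_n))$ at level $nh$ is a Rademacher flow. Conversely, any Rademacher flow has $a_v\le c(|N(v)|)\max_{u\in N(v)}a_u$. So along some ray it is at least $a_\rho$ times this one.

## 3 The Lower Bound

We first recall some standard facts on the convex order. For centered variables, $X\preceq Y$ holds if and only if $\mathbf E|X-b|\le\mathbf E|Y-b|$ for all $b$. Since $\mathbf E|X-b|=2\mathbf E(X-b)_++b$, positive parts may be used instead. The order is preserved by independent sums, and conditional expectation decreases it. If $r$ is nondecreasing, then
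$$X\preceq X+r(X)-\mathbf Er(X), \tag{8}$$
because $g'(X)$ and $r(X)$ have nonnegative covariance for convex $g$.

As in [5], we describe a message about a uniform sign $\sigma$ by the law of its *bias* $X=\mathbf E[\sigma\mid\text{message}]$. The bias has three properties.

- A message with bias $X$ about a child has bias $\theta X$ about the parent.
- Messages that are independent given $\sigma$, with biases $X_1,\dots,X_d$, jointly have a bias $M=X_1\circledast\dots\circledast X_d$. By Bayes' rule,
$$\mathbf E(M-b)_+=\tfrac12\,\mathbf E\Big((1-b)\prod_i(1+X_i)-(1+b)\prod_i(1-X_i)\Big)_+, \tag{9}$$
where the $X_i$ on the right are independent.
- From a message with bias $X$ one can produce a message with bias $Y$ if and only if $Y\preceq X$ (Blackwell [1], Strassen [11]). Take a coupling with $\mathbf E[X\mid Y]=Y$ and output $Y$, using one symbol for each value. If both laws are symmetric, average the coupling with its reflection to get a symmetric rule.

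The next lemma says that for weak messages $\circledast$ is almost as good as addition. It is uniform in the number of messages, as it must be on trees of unbounded degree.

**Lemma 3.1:** *Let $0<\eta\le1/2$ and $\delta^2=\eta/104$. Let $X,X_1,\dots,X_d$ be centered and bounded in absolute value by $\delta$. Let $S$ be the independent sum of the $X_i$, and let $M=X_1\circledast\dots\circledast X_d$. For every real $b$,*
$$\mathbf E|X-b|\le\mathbf E|(1-\eta)S-b|\quad\text{implies}\quad\mathbf E|X-b|\le\mathbf E|M-b| .$$

**Proof:** If $|b|\ge\delta$, then $\mathbf E|X-b|=|b|$ and there is nothing to prove. By reflection, assume $0\le b<\delta$. Then $\mathbf E|X-b|\le\delta$.

Let $s=\mathbf ES^2$. Since $\mathbf ES^4\le3s^2+\delta^2s$, Hölder's inequality gives
$$\mathbf E|S|\ge s/\sqrt{3s+\delta^2}. \tag{10}$$
If $s>50\delta^2$, discard variables until $49\delta^2<s\le50\delta^2$. This decreases $M$ in the convex order. The hypothesis still holds, since (10) gives
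$$\mathbf E|(1-\eta)S-b|\ge\tfrac12(1-\eta)\mathbf E|S|\ge\delta .$$
So we may assume $s\le50\delta^2$, and then $\mathbf E|S|\ge s/(13\delta)$.

Put $\ell_i=\operatorname{artanh}X_i$, $w_i=\sqrt{1-X_i^2}$ and $b'=\operatorname{artanh}b$. Let $\ell=\sum\ell_i$ and $W=\prod w_i$. Since $\prod(1\pm X_i)=We^{\pm\ell}$, formula (9) gives
$$\mathbf E(M-b)_+=\sqrt{1-b^2}\;\mathbf E\big[W(\sinh(\ell-b'))_+\big]\ge Z\sqrt{1-b^2}\;\tilde{\mathbf E}(\ell-b')_+ . \tag{11}$$
Here $Z=\mathbf EW\in[1-s,1]$, and $\tilde{\mathbf E}$ refers to the product measure with density $W/Z$.

The new law of $X_i$ has density $w_i/\mathbf Ew_i\ge r:=1-\delta^2$ with respect to the old one. It is therefore a mixture in which the old law has weight $r$. Let $m_i=\tilde{\mathbf E}\ell_i$. For convex $g$, Jensen's inequality and then (8) give
$$\tilde{\mathbf E}g(\ell_i)\ge\mathbf Eg\big(r(\ell_i-\mathbf E\ell_i)+m_i\big)\ge\mathbf Eg(rX_i+m_i).$$

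For $0\le x<1$ we have
$$x-x^3\le\sqrt{1-x^2}\operatorname{artanh}x\le x .$$
This implies $|m_i|\le2\delta\,\mathbf EX_i^2$ and $\sqrt{1-b^2}\,b'\le b$. Replacing the $\ell_i$ in (11) one at a time, we obtain
$$\mathbf E(M-b)_+\ge\mathbf E(kS-2\delta s-b)_+,\qquad k=rZ\sqrt{1-b^2}\ge1-52\delta^2 .$$

Let $A=\{(1-\eta)S>b\}$. If $\mathbf P(A)>0$, then
$$\mathbf E[S\mid A]\ge\mathbf E[S\mid S>0]\ge\tfrac12\mathbf E|S|\ge s/(26\delta).$$
Since $k-(1-\eta)\ge52\delta^2$, it follows that
$$\mathbf E[(kS-2\delta s-b)1_A]\ge\mathbf E((1-\eta)S-b)_+ .$$
The same inequality is trivial if $\mathbf P(A)=0$. Thus $\mathbf E(M-b)_+\ge\mathbf E((1-\eta)S-b)_+$, as required. $\square$

**Proposition 3.2:** *If $\theta\beta_{\mathbf L}(T)>1$, then symmetric algorithms with profile $\mathbf L$ solve the reconstruction problem.*

**Proof:** Take a flow $(Y_v)$ for some $\lambda$ with $1<\theta\lambda\le2$. Define $\eta$ by $1-\eta=1/(\theta\lambda)$, take $\delta$ from Lemma 3.1, and put
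$$X_v=\delta\lambda^{|v|}Y_v. \tag{12}$$
Then $|X_v|\le\delta$ and $X_v\preceq(1-\eta)\sum_u\theta X_u$. By Lemma 3.1, $X_v\preceq\circledast_u\,\theta X_u$.

So if the children of $v$ send messages with biases $X_u$, then $v$ can send a message with bias $X_v$, using a symmetric rule and at most $L_v$ symbols. A boundary vertex can do the same, since its label has bias $\pm1$. The root is guessed with probability $(1+\mathbf E|X_\rho|)/2$ at every depth. $\square$

For unrestricted bits we use a planar description. A message $y\in\{0,1\}$ at $v$ has *type* $(p,g)$ if $\mathbf P[y=1\mid\sigma_v=\pm1]=p\pm g$. A randomized rule is a function $F:\{0,1\}^d\to[0,1]$, which we extend multilinearly to $[0,1]^d$. The type of its output is given by
$$p_v\pm g_v=F\big((p_u\pm\theta g_u)_u\big). \tag{13}$$

For a centered $X$, let $K(X)$ be the set of pairs $(\mathbf Ef(X),\mathbf E[Xf(X)])$ with $0\le f\le1$. This is the lift zonoid of Koshevoy and Mosler [6]. It is compact and convex, and it grows with the convex order. The maximum of $g-bp$ over $K(X)$ is $\mathbf E(X-b)_+$.

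**Proposition 3.3:** *If $\theta\beta_*(T)>1$, then unrestricted algorithms with one bit per vertex solve the reconstruction problem.*

**Proof:** Starting from a one-bit flow, define $\eta,\delta$ and $X_v$ as in (12). Fix the depth $n$, and let $C_v$ be the closed convex hull of the types attainable at $v$.

The map (13) is affine in the type of each child separately. Hence it sends points of the sets $C_u$ into $C_v$, even when those points are not themselves attainable.

We show by induction that $K(X_v)\subseteq C_v$. This is clear at level $n$. For a higher vertex $v$ and a real $b$, condition (3) supplies variables $Z_u\preceq X_u$ with at most two values such that
$$\mathbf E|X_v-b|\le\mathbf E\Big|(1-\eta)\sum_u\theta Z_u-b\Big| .$$
A bit with bias $Z_u$ has its type in $K(X_u)\subseteq C_u$. Apply to such bits the rule that outputs $1$ when their joint bias $M$ about $\sigma_v$ exceeds $b$. By Lemma 3.1, this yields a point of $C_v$ with
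$$g-bp=\mathbf E(M-b)_+\ge\mathbf E(X_v-b)_+ .$$

Both $K(X_v)$ and $C_v$ project onto $0\le p\le1$ and are invariant under $(p,g)\mapsto(1-p,-g)$. So these inequalities, for all $b$, give the inclusion.

At the root, $C_\rho$ contains a point with $g=\mathbf E|X_\rho|/2$. A linear function has the same supremum on a set as on its closed convex hull. Hence some algorithm of depth $n$ succeeds with probability at least $1/2+\mathbf E|X_\rho|/4$. $\square$

## 4 The Upper Bound

We must now show that strong messages do not lead to a better threshold than weak ones. For symmetric messages this follows from a limiting form of the domination lemma of [3], which we verify directly.

**Lemma 4.1:** *If $X_1,\dots,X_d$ are independent, symmetric and take values in $[-1,1]$, then $X_1\circledast\dots\circledast X_d\preceq X_1+\dots+X_d$.*

**Proof:** The operation $\circledast$ is associative and preserves symmetry, so we may take $d=2$. It suffices to compare the two sides at $b\in[0,1]$. By (9),
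$$\mathbf E|X_1\circledast X_2-b|=\mathbf E|X_1+X_2-b(1+X_1X_2)| .$$
Condition on the absolute values of $X_1$ and $X_2$, and call them $x\ge y$. Twice the right side becomes
$$\max(x+y,\,b+bxy)+\max(x-y,\,b-bxy)\le\max(2x,\ x+y+b,\ 2b).$$
The last expression is twice the conditional value of $\mathbf E|X_1+X_2-b|$. $\square$

**Proof of Theorem 1.4:** One direction is Proposition 3.2. For the other, consider a symmetric algorithm of depth $n$. Its biases $X_v$ are symmetric and take at most $L_v$ values. By Lemma 4.1,
$$X_v\preceq\circledast_u\,\theta X_u\preceq\theta\sum_uX_u\qquad(|v|<n).$$
These properties are preserved by weak limits of laws on $[-1,1]$. If the problem is solved, a diagonal subsequence gives such a family on all of $T$, with $\mathbf E|X_\rho|>0$. Then $Y_v=\theta^{|v|}X_v$ is a symmetric $\mathbf L$-flow, so $\beta_{\mathbf L}(T)\ge1/\theta$. $\square$

Lemma 4.1 is false without symmetry (see Section 5.1). For unrestricted bits we instead measure the interval between the two conditional probabilities of a message, in a metric adapted to the subtree. Derivative bounds for amplification by formulas appear in Boppana [2], and weighted measures of such intervals in Unger [13]. The point here is that the metric can be chosen with a convex density.

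**Proof of Theorem 1.5:** One direction is Proposition 3.3. For the other, suppose that the problem is solved, and fix $0<\lambda<1/\theta$. We construct a one-bit flow for $\lambda$.

Fix a depth $n$, and let $\tau(p)=\min(p,1-p)$. We define concave functions $G_v$ on $[0,1]$, starting with $G_v=\tau$ at level $n$. For $|v|<n$, let $H_v$ be the least concave function on $[0,1]$ such that
$$H_v(F(p))\ge\lambda^{-1}\sum_uG_u(p_u)\,|\partial_uF(p)| \tag{14}$$
for all rules $F$ and all vectors $p=(p_u)$. Put $G_v=\min(H_v,\tau)$. Replacing $F$ by $1-F$ shows that these functions are symmetric about $1/2$. Rules that copy one input show that they are positive on $(0,1)$.

Take any algorithm of depth $n$. If its message at $v$ has type $(p,g)$, let $I_v$ be the interval with endpoints $p\pm g$. Let $J_v$ be the concentric interval with endpoints $p\pm\theta g$. On $J_v$ we have $\tau\ge(1-\theta)|g|$, so
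$$\int_{J_v}\frac{dq}{\tau(q)}\le C:=\frac{2\theta}{1-\theta}. \tag{15}$$
We claim that for all $v$ with $|v|\le n$,
$$\int_{J_v}\frac{dq}{G_v(q)}\le\Lambda:=\frac{C}{1-\theta\lambda}. \tag{16}$$
At level $n$ this follows from (15).

Suppose that (16) holds at the children of $v$, and let $F$ be the rule at $v$. The endpoints of $J_u$ are the probabilities that $u$ sends $1$, given $\sigma_v=-1$ and given $\sigma_v=1$. By (16), we can move $p_u$ from the first to the second in time $\Lambda$, with $|\dot p_u|\le G_u(p_u)$. Do this for all children simultaneously.

By (13), $q=F(p)$ moves from one endpoint of $I_v$ to the other. By (14), $|\dot q|\le\lambda H_v(q)$. Therefore
$$\int_{I_v}\frac{dq}{H_v(q)}\le\lambda\Lambda .$$Since $H_v$ is concave and positive, $1/H_v$ is convex. Its average over $J_v$ is thus at most its average over $I_v$, which gives $\int_{J_v}dq/H_v\le\theta\lambda\Lambda$. Finally $1/G_v\le1/H_v+1/\tau$ and $\theta\lambda\Lambda+C=\Lambda$. This proves (16).

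The best guess from the root message succeeds with probability $(1+|I_\rho|)/2$. By (16),
$$\theta|I_\rho|\le\Lambda\,G_\rho(1/2).$$
So $G_\rho(1/2)$ is bounded away from zero as $n\to\infty$.

The functions $G_v$ are $1$-Lipschitz. Pass to a subsequence along which each converges uniformly, and keep the same notation for the limits. By the minimality of $H_v$, for every $v$ and $b$,
$$\max_q\big(G_v(q)-bq\big)\le\max_{F,p}\Big(\lambda^{-1}\sum_uG_u(p_u)|\partial_uF(p)|-bF(p)\Big). \tag{17}$$
This inequality passes to the limit.

Let $X_v=G_v'(\omega_v)$, where the $\omega_v$ are independent and uniform on $[0,1]$. Then $X_v$ is centered, $|X_v|\le1$, and $X_\rho\not\equiv0$. The left side of (17) equals $\mathbf E(X_v-b)_+$.

Take $F$ and $p$ attaining the right side. Let $y_u$ be the indicator of $\{\omega_u\le p_u\}$ if $\partial_uF(p)\ge0$, and of $\{\omega_u\ge1-p_u\}$ otherwise. Then $Z_u=\mathbf E[X_u\mid y_u]$ takes at most two values and satisfies $Z_u\preceq X_u$. Moreover,
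$$\mathbf E[F(y)Z_u]=\partial_uF(p)\,\mathbf E[y_uX_u]=G_u(p_u)|\partial_uF(p)| .$$
Hence (17) gives
$$\mathbf E(X_v-b)_+\le\mathbf E\Big[F(y)\Big(\lambda^{-1}\sum_uZ_u-b\Big)\Big]\le\mathbf E\Big(\lambda^{-1}\sum_uZ_u-b\Big)_+ .$$
Thus $Y_v=\lambda^{-|v|}X_v$ is a one-bit flow. Letting $\lambda\uparrow1/\theta$, we get $\beta_*(T)\ge1/\theta$. $\square$

**Proof of Proposition 1.6:** Let $\lambda<\mathrm{br}(T)$, and let $\mu$ be a nonzero flow with $\mu(v)\le\lambda^{-|v|}$.

*Part 1.* Put $a_v=2^{|v|/(2h)}\sqrt{\mu(v)}$. By (4), $a_v\le\|(a_u)_{u\in N(v)}\|$. If $\lambda\theta^2>2^{1/h}$, then (1) holds.

For sharpness put $R=B^h/2\ge1$. Let $d_k=2\lceil R^{2j-1}\rceil$ if $k=j^2$, and let $d_k=2$ if $k$ is not a square. Give each vertex at level $(k-1)h$ exactly $d_k$ children, and every other vertex one child. This tree is spherically symmetric with growth rate $B$, so its branching number is $B$. Since $c(2)=1$ and $c(d)\le\sqrt d$,
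$$c(d_1)\cdots c(d_n)\le R^{n/2}e^{o(n)}.$$
The series (2) therefore diverges when $\theta^{2h}R<1$.

*Part 2.* Fix $\eta\in(0,1)$, and let $\Gamma$ be a standard Gaussian variable. Choose $K$ with $\mathbf P[|\Gamma|<\eta K]\ge1-\eta$. Let $\psi(t)=\max(-K,\min(t,K))$ and $Q=\psi(\Gamma)$.

Suppose that $a_i\ge0$ and $\sum a_i^2=1$. Write $\Gamma=\sum a_i\Gamma_i$ with independent standard Gaussian $\Gamma_i$. For $t\ge0$,
$$\mathbf E[\psi(\Gamma_i)\mid\Gamma=t]=\int_0^{a_it}\mathbf P\Big[\big|x+\sqrt{1-a_i^2}\,\Gamma\big|<K\Big]dx\ \ge\ (1-\eta)\,a_i\min(t,(1-\eta)K).$$
So $\mathbf E[\sum a_i\psi(\Gamma_i)\mid\Gamma]$ is symmetric, with absolute value at least $(1-\eta)^2|Q|$. For symmetric $X$ we have $\mathbf E|X-b|=\mathbf E\max(|X|,|b|)$. It follows that
$$(1-\eta)^2Q\preceq\sum a_iQ_i$$
for independent copies $Q_i$ of $Q$.

Obtain $Q'$ from $Q$ by rounding its absolute value up to a multiple of $\eta\,\mathbf E|Q|$. Then $Q'$ takes a finite number $L$ of values, and $Q\preceq Q'$. Also $|Q'|\le|Q|+\eta\mathbf E|Q|$, and the latter variable is $\preceq(1+\eta)|Q|$ by (8). Hence $Q'\preceq(1+\eta)Q$, and consequently
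$$(1-\eta)^3Q'\preceq\sum a_iQ_i' .$$

Thus $Y_v=(1-\eta)^{-3|v|}\sqrt{\mu(v)}\,Q'/\max|Q'|$ is a symmetric flow with $L$ values per vertex. For the constant profile $L$ this gives $\beta_{\mathbf L}(T)\ge(1-\eta)^3\sqrt{\mathrm{br}(T)}$, where $L$ depends only on $\eta$. Choose $\eta$ with $(1-\eta)^6\kappa\ge1$ and apply Theorem 1.4.

*Part 3.* Let $U$ be uniform on $[-1,1]$, so that $K(U)=\{(p,g):|g|\le p(1-p)\}$. Suppose that the children of a vertex carry the laws $a_iU$, where $a_1\ge a_2\ge\dots\ge0$, and put $A=\sum a_i^2$. Then $kU$ satisfies (3) for each of the following values of $k$.

- $k=a_1$. Use the first child only, and split its variable at $b$.
- $k=\sqrt{A/8}$. Take $Z_i=a_i\xi_i/2$. By (4), $\mathbf E|\sum Z_i-b|\ge\max(k,|b|)\ge\mathbf E|kU-b|$.
- $k=1.1\,a_2$. Split each of the first two variables at its upper $p$-quantile, and use the event that both are large. This event has probability $p^2$, and the integral of $Z_1+Z_2$ over it is at least $2a_2p^2(1-p)$. For $p^2\le1/2$ this is at least $kp^2(1-p^2)$. That proves (3) for $b\ge0$, and reflection gives it for $b<0$.

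Let $k$ be the largest of these three values. Take $\lambda>1$, and choose $\eta>0$ with $1+\eta<\lambda$. We claim that for a sufficiently large $r$, independent of $a$,
$$\sum a_i^r\le(1+\eta)k^r .$$
To check this, normalize $a_1=1$.

- If $A\ge9$, then $\sum a_i^r\le A\le(A/8)^{r/2}$.
- If $A<9$ and $a_2\ge0.95$, then $\sum a_i^r<9\le(1.1a_2)^r$.
- Otherwise $\sum a_i^r\le1+9(0.95)^{r-2}\le1+\eta$.

Hence $Y_v=((1+\eta)^{|v|}\mu(v))^{1/r}U$ is a one-bit flow, and $\beta_*(T)\ge(\lambda/(1+\eta))^{1/r}>1$. Apply Theorem 1.5. $\square$

**Remarks:**

1. In a symmetric $\mathbf L$-flow, $\operatorname{Var}Y_v\le\sum_u\operatorname{Var}Y_u$. Hence $\beta_{\mathbf L}(T)^2\le\mathrm{br}(T)$. By the proof of Part 2, equality holds when $L_v\equiv\infty$. The optimal unlimited algorithm is symmetric, so Theorem 1.4 contains the threshold theorem of [3].

2. In [8], infinite paths are attached to every vertex of the ternary tree, and the critical noise of plain recursive majority tends to $0$ as their number grows. A Rademacher flow is constant along such a path, so (1) forces it to vanish there. With the right weights, the critical noise of symmetric one-bit algorithms with $h=1$ stays at $1/6$.

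## 5 Discussion

### 5.1 Asymmetric Rules with More Memory

We have not determined the critical noise for asymmetric rules with three or more symbols, or with blocks of height $h\ge2$. Lemma 3.1 does not use symmetry, so asymmetric flows with $Y_v\preceq\sum_uY_u$ still yield algorithms. The converse is what is missing.

Lemma 4.1 already fails for two bits. Let $X_1$ and $X_2$ each equal $1/2$ with probability $1/3$ and $-1/4$ with probability $2/3$. For $0<b<1/4$,
$$\mathbf E(X_1\circledast X_2-b)_+=\frac29-\frac{19b}{36}\ >\ \frac29-\frac{20b}{36}=\mathbf E(X_1+X_2-b)_+ .$$
The proof of Theorem 1.5 avoids this obstacle because the laws of a bit form an interval. Any path between two such laws covers the segment joining them, and this is no longer true for three symbols. Can strong asymmetric messages ever give a better threshold than weak ones?

### 5.2 Other Questions

Theorems 1.4 and 1.5 do not decide the critical point. Is there a criterion like (1) for every memory profile?

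By Proposition 1.6, the condition $\theta^2\mathrm{br}(T)>2$ is the best uniform one for symmetric rules with one bit per vertex. The extremal trees consist mostly of binary splits, where asymmetry helps. What is the best constant for unrestricted one-bit rules? Majority on regular trees of large degree suggests $\pi/2$.
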